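\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Big jumps and a tilt:\\ exact tail exponents for heavy-tailed U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the upper tail exponent of a U-statistic, with its sharp constant, without assuming how the deviation is produced. The exponent is the smallest entropy cost of raising the mean by conditioning some observations and tilting the others. For every nonnegative kernel of any order on $N$ points, we prove this as a pair of finite sample inequalities whose error is a power of $\log(nN)$. For subWeibull samples in $\R^d$, we deduce it for all locally H\"older kernels of polynomial growth that are bounded below or have order two. One formula covers the Gaussian zone, the heavy-tailed zone and speed $n$, and it gives a necessary and sufficient condition for the large deviation limit to exist. The formula can fail for signed kernels of order three. For an arbitrary measurable kernel we also show that, at a speed $n^\gamma$ with $0<\gamma<1$, a large deviation is undone by deleting a bounded number of observations.
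\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent with common law $\mu$, and let $h$ be a symmetric function of $m$ variables. The U-statistic with kernel $h$ is
\[
U_n=U_n(h)=\binom nm^{-1}\sum_{e\subset[n],\,|e|=m}h(X_e),\qquad X_e=(X_i)_{i\in e}.
\]
We write $\theta=\E h$ and $h_1(x)=\E h(x,X_2,\dots,X_m)-\theta$. Our object is the tail exponent
\[
\Lambda_n(t)=-\log\PP(U_n\ge\theta+t).
\]

When $h$ has all exponential moments, the cheapest way to deviate is to change the law of the whole sample, and Sanov's theorem gives $\Lambda_n$. For heavy-tailed $h$ this description breaks down. Bakhshizadeh \cite{Ba} proved a general tail bound for that case. For subWeibull kernels he showed that
\begin{equation}\label{eq:one}
\Lambda_n(t)\sim-\log\PP(h-\theta>nt/m)
\end{equation}
under a sufficient condition, which says that one large argument is enough to make $h$ large, and he verified it for four kernels. He also found that \eqref{eq:one} fails for $h(x,y)=xy$. He asked for sharp bounds when his condition fails, for constants that are sharp in the Gaussian and heavy-tailed zones together, and for a necessary condition for \eqref{eq:one}.

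The difficulty is that a U-statistic has many ways to be large. It can use one big jump, several interacting jumps, a drift of the bulk, or a jump together with a growing number of unremarkable observations. For example, if the $X_i$ are standard exponential and $h(x,y)=(x^2+y^2)e^{-|xy|}$, the right side of \eqref{eq:one} has order $\sqrt n$, whereas we will see that
\[
\Lambda_n(t)\sim\bigl(\tfrac98\,t\,n^2\log n\bigr)^{1/3}.
\]
We show that a single variational problem accounts for all these possibilities. The results are the following.
\begin{enumerate}
\item Matching finite sample bounds for every nonnegative kernel on a finite set, with an error polylogarithmic in the sample size and in the size of the set (Theorems \ref{thm:upper} and \ref{thm:lower}).
\item The asymptotics of $\Lambda_n(t)$ for subWeibull samples in $\R^d$ and regular kernels that are bounded below or have order two. For non-degenerate kernels, $t$ may be as small as $n^{-1/2}$ times a power of $\log n$ (Theorem \ref{thm:ldp}). This answers the first two questions for such kernels.
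\item A big jump principle for arbitrary measurable kernels (Theorem \ref{thm:jumps}). It yields a necessary and sufficient condition for \eqref{eq:one} when the kernel has a Weibull-type tail (Corollary \ref{cor:iff}).
\end{enumerate}

\subsection{Related works}

Large deviations at speed $n$ under exponential moment conditions are treated in \cite{Ar,EL,LW}, and moderate deviations in \cite{ES}. The inequalities of Gin\'e, Lata\l a and Zinn \cite{GLZ} and Adamczak \cite{Ad} apply to general kernels, and Meller \cite{Me} gives two-sided estimates for chaoses with regular moment growth. These hold up to multiplicative constants, so they do not identify rate functions.

For sums of Weibull-type variables, the big jump asymptotics go back to Nagaev \cite{Na}, and the transition to the Gaussian zone is described in \cite{BKLP}. Several jumps are needed for truncated summands \cite{KM} and for random vectors \cite{GPT}. Augeri \cite{Au} treats nonlinear functionals whose deviations come from deterministic translations. To our knowledge, \cite{Ba} is the closest result for U-statistics with general heavy-tailed kernels.

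Our formula is of naive mean-field type: it restricts the Gibbs variational principle to product measures. Chatterjee and Dembo \cite{CD}, Eldan \cite{El} and Austin \cite{Aus} justify such a restriction for functions whose gradients have low complexity. Harel, Mousset and Samotij \cite{HMS} treat nonnegative polynomials of Bernoulli variables under an entropic stability hypothesis. These hypotheses have to be checked in each problem, and for Bernoulli polynomials the mean-field prediction is not always correct; see \cite{CHMS}. Theorem \ref{thm:upper} needs no hypothesis of this kind.

The proofs borrow several ideas. Covering an event by convex sets and applying Csisz\'ar's bound \cite{Cs} to each is the method of Cook and Dembo \cite{CoD}. We construct the cover by Maurey's sampling argument \cite{Pi}. We exploit the possibility of piling up observations at one place, which is the mechanism Chatterjee and Harel \cite{CH} found in geometric graphs. The lower bound is a standard change of measure. The proof of Theorem \ref{thm:jumps} splits the sample into independent parts, in the spirit of the Hoffmann-J\o rgensen inequality, and uses the invariance principle of \cite{MOO}.

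\subsection{Some applications}

Theorem \ref{thm:ldp} applies to the four kernels of \cite{Ba}, to powers of distances and of volumes of random simplices, and to energies with a regular many-body potential that is bounded below. In order two it allows signed and degenerate kernels, such as those of goodness of fit tests, and so gives the logarithmic asymptotics of small $p$-values. The sample needs no density and no regularly varying tail. In Theorems \ref{thm:upper} and \ref{thm:lower}, both the kernel and the law may depend on $n$.

\section{Main results}

Throughout, $n\ge\max(m,2)$ and $D(\nu|\mu)$ denotes relative entropy. We first define the variational problem.

\begin{defn}
Let $\ell>0$. An \emph{$\ell$-strategy} is a product probability measure
\[
Q=\mu(\cdot\,|A_1)\otimes\dots\otimes\mu(\cdot\,|A_k)\otimes\nu^{\otimes(n-k)},
\qquad 0\le k\le n,\quad \mu(A_a)>0,\quad \nu\le e^{\ell}\mu .
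\]
The first $k$ factors are its \emph{jumps} and $\nu$ is its \emph{tilt}. Its \emph{cost} is
\[
D(Q)=D(Q|\mu^{\otimes n})=\sum_{a\le k}\log\frac1{\mu(A_a)}+(n-k)D(\nu|\mu).
\]
We set $\Phi_{n,\ell}(t)=\inf\{D(Q):Q\text{ is an $\ell$-strategy},\ \E_QU_n\ge t\}$.
\end{defn}

The constraint involves only a mean, which is a sum of $m$-fold integrals. The bound on $d\nu/d\mu$ is essential. Without it, a tilt could raise the mean of a heavy-tailed kernel at almost no cost, by placing mass far below $1/n$ on values that are never sampled.

\subsection{Finite sample upper bound}

\begin{theorem}\label{thm:upper}
Let $\mu$ be supported on at most $N$ points, let $0<\eps\le1/2$, and let $\ell\ge\eps^{-1}\log(nN)$. For every kernel $h\ge0$ and every $t>0$,
\begin{equation}\label{eq:upper}
\PP(U_n\ge t)\le\exp\Bigl(-(1-\eps)\,\Phi_{n,\ell}\bigl((1-\eps)t\bigr)+(C\ell)^C\Bigr),
\end{equation}
where $C$ depends only on $m$.
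\end{theorem}

The proof is given in Sections \ref{sec:forms} and \ref{sec:round}.

\begin{remark}
If $\nu$ is the average of the marginals of a strategy $Q$, then $nD(\nu|\mu)\le D(Q)$ and $\int h\,d\nu^{\otimes m}\ge(1-m^2/n)\E_QU_n$. So \eqref{eq:upper} contains a finite sample Sanov bound for nonnegative kernels. The error $N\log(n+1)$ of the method of types is replaced by a power of $\log(nN)$. This matters for heavy tails, where resolving the kernel takes a large power of $n$ cells while the exponent is smaller than $n$.
\end{remark}

\subsection{Lower bound}

\begin{lemma}\label{lem:change}
For every $\ell$-strategy $Q$, event $E$ and $0<\eta\le1$,
\[
-\log\PP(E)\le(1+\eta)e^{\eta\ell}D(Q)+\frac2\eta\log\frac1{Q(E)}.
\]
\end{lemma}

\begin{proof}
For $0\le z\le e^\ell$ we have
\[
z^{1+\eta}-1-(1+\eta)(z-1)\le\eta(1+\eta)e^{\eta\ell}(z\log z-z+1),
\]
because both sides vanish at $z=1$ together with their derivatives, and the second derivatives are ordered. Apply this to $d\nu/d\mu$. A jump contributes the factor $\mu(A_a)^{-\eta}$ to the moment of order $1+\eta$ of $Z=dQ/d\mu^{\otimes n}$. Hence $\log\E Z^{1+\eta}\le\eta(1+\eta)e^{\eta\ell}D(Q)$. Conclude by H\"older's inequality, $Q(E)^{1+\eta}\le\PP(E)^\eta\,\E Z^{1+\eta}$.
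\end{proof}

\begin{theorem}\label{thm:lower}
In the setting of Theorem \ref{thm:upper}, if $h\le n^mt$, then
\[
\PP(U_n\ge t)\ge\exp\Bigl(-(1+\eps)\,\Phi_{n,\ell}\bigl((1+\eps)t\bigr)-(C\ell)^C\Bigr).
\]
\end{theorem}

\begin{proof}
If $\E_QU_n\ge(1+\eps)t$, then $Q(U_n\ge t)\ge\eps n^{-m}$. Use Lemma \ref{lem:change} with $\eta=\eps/(4\ell)$.
\end{proof}

The condition $h\le n^mt$ loses nothing, since replacing $h$ by $\min(h,n^mt)$ does not change the event $\{U_n\ge t\}$.

\subsection{Large deviation principle}

Now $\mu$ is a fixed law on $\R^d$ and $h$ is a fixed kernel. We assume the following for some $A,\alpha>0$.

\begin{assumption}\label{as:tail}
$\PP(|X_1|>u)\le A\exp(-u^\alpha/A)$ for all $u\ge0$.
\end{assumption}
\begin{assumption}\label{as:holder}
$|h(x)-h(y)|\le A(1+|x|)^A|x-y|^\alpha$ for all $x,y\in\R^{dm}$ with $|x-y|\le1$.
\end{assumption}
\begin{assumption}\label{as:sign}
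Either $h$ is bounded below, or $m\le2$.
\end{assumption}

Write $\Phi_n(t)=\Phi_{n,\ell}(\theta+t)$ with $\ell=\log^2n$.

\begin{theorem}\label{thm:ldp}
Under Assumptions \ref{as:tail}--\ref{as:sign} there is a constant $C_0$ with the following property. Let $t_n>0$ be bounded, and let $b_n/\log^{C_0}n\to\infty$ and $b_n=O(nt_n^2)$. Then for every $\eps\in(0,1)$ and all large $n$,
\begin{align}
\Lambda_n(t_n)\le b_n&\ \Longrightarrow\ \Phi_n((1-\eps)t_n)\le(1+\eps)b_n,\label{eq:imp1}\\
\Phi_n((1+\eps)t_n)\le b_n&\ \Longrightarrow\ \Lambda_n(t_n)\le(1+\eps)b_n.\label{eq:imp2}
\end{align}
Consequently, for every continuous $I:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{eq:ldp}
\frac{\Lambda_n(ut_n)}{b_n}\to I(u)\ \text{ for all }u>0
\quad\Longleftrightarrow\quad
\frac{\Phi_n(ut_n)}{b_n}\to I(u)\ \text{ for all }u>0 .
\end{equation}
\end{theorem}

The proof is postponed to Section \ref{sec:ldp}.

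\begin{remark}
For fixed $t$, the condition $b_n=O(nt^2)$ allows every speed up to $n$. If $h_1\ne0$, it is no restriction for small $t$ either, because a tilt $(1+Ct\psi)\mu$, with $\psi$ bounded, centered and positively correlated with $h_1$, gives $\Phi_n(t)=O(nt^2)$. The theorem then gives the sharp constant in the Gaussian zone, in the heavy-tailed zone, and at the transition between them.
\end{remark}

\begin{remark}
Let $t_n=1$ and $b_n=o(n)$, and let $h$ be bounded below. Lower deviations are exponentially rare in $n$, by truncation and Hoeffding's inequality. So if \eqref{eq:ldp} holds with $I$ strictly increasing and $I(0)=0$, then $U_n-\theta$ satisfies the full large deviation principle at speed $b_n$, with rate $I$ on $[0,\infty)$ and $+\infty$ elsewhere.
\end{remark}

We solve the variational problem in two cases where \eqref{eq:one} fails. The proofs are in Section \ref{sec:ex}.

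\begin{proposition}\label{prop:ex}
Let $t>0$ be fixed.
\begin{enumerate}
\item If $X_1$ is symmetric, $\PP(|X_1|>u)=\exp(-u^\alpha)$ with $0<\alpha<1$, and $h(x,y)=xy$, then
\[
\Lambda_n(t)\sim\kappa_\alpha n^\alpha t^{\alpha/2},\qquad
\kappa_\alpha=\inf\Bigl\{\sum_{a\le k}z_a^\alpha:\ k\ge2,\ z_a\ge0,\ \sum_{a\ne b}z_az_b\ge1\Bigr\}.
\]
\item If $X_1$ is standard exponential and $h(x,y)=(x^2+y^2)e^{-|xy|}$, then $\Lambda_n(t)\sim(\frac98tn^2\log n)^{1/3}$.
\end{enumerate}
\end{proposition}

Part 1 supplies the constant left open in \cite{Ba}. Two jumps are not always optimal: for $\alpha\ge3/4$, three equal jumps cost less. In part 2, the optimal strategy we construct spends two thirds of its cost on one jump. The rest goes into a tilt that moves $n^{2/3+o(1)}$ observations close to the origin.

\subsection{Big jumps for arbitrary kernels}

The next result needs none of Assumptions \ref{as:tail}--\ref{as:sign}. A speed slower than $n$ is by itself enough to make a large deviation depend on boundedly many observations.

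\begin{theorem}\label{thm:jumps}
Let $h$ be an integrable symmetric kernel on any probability space, and let $b_n$ be regularly varying with index $\gamma\in(0,1)$. Suppose that
\[
\liminf_{n\to\infty}\frac{-\log\PP(|U_n-\theta|>\eps)}{b_n}>0\qquad\text{for every }\eps>0 .
\]
Then for all $\eps,M>0$ there is $K$ such that, for large $n$, the following holds with probability at least $1-e^{-Mb_n}$: one can delete at most $K$ observations so that the U-statistic of the remaining ones is within $\eps$ of $\theta$.
\end{theorem}

\begin{corollary}\label{cor:iff}
Let $h$ be any symmetric kernel with $-\log\PP(h>u)\sim-\log\PP(|h|>u)\sim cu^\beta$, where $c>0$ and $0<\beta<1$. For each $t>0$, \eqref{eq:one} holds if and only if $-\log\PP(h_1(X_1)>u)\sim cu^\beta$.
\end{corollary}

These are proved in Sections \ref{sec:jumps} and \ref{sec:iff}.

\subsection{Discussion on the necessity of Assumption \ref{as:sign}}

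In a signed kernel of order three, a jump can multiply a degenerate statistic of the other observations. Ordinary fluctuations of that statistic then create a large deviation which the mean does not detect.

\begin{proposition}\label{prop:counter}
Let $X_i=(W_i,Y_i)$, where $\PP(W_i>u)=\exp(-u^\alpha)$ for $u\ge0$, $0<\alpha<1/2$, and $Y_i$ is an independent uniform sign. Let $h=-(w_1y_2y_3+y_1w_2y_3+y_1y_2w_3)$. Then $\Lambda_n(1)=O(n^{2\alpha})$, while $\Phi_n(t)/n^{2\alpha}\to\infty$ for every $t>0$.
\end{proposition}

The proof is in Section \ref{sec:ex}. Assumptions \ref{as:tail} and \ref{as:holder} hold in this example, so Assumption \ref{as:sign} cannot be dropped.

\section{Future works}

Proposition \ref{prop:counter} shows that a formula for all signed kernels needs an additional term for fluctuations, and we do not have one. Kernels with singularities are covered by Theorem \ref{thm:jumps} but not by Theorem \ref{thm:ldp}. We have also not optimized the power of $\ell$ in \eqref{eq:upper}. The present error is too large for polynomial and log-normal tails, where the exponent is itself of order $\log n$ or $\log^2n$.

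\section{Proofs}

We write $\|\cdot\|$ for the $L^1$ norm of a signed measure, so that Pinsker's inequality reads $\|\nu-\mu\|^2\le2D(\nu|\mu)$. Applying it to each $m$-tuple and averaging, we get, for a product measure $Q$ and a bounded kernel $w$,
\begin{equation}\label{eq:pinsker}
|\E_QU_n(w)-\E w|\le\|w\|_\infty\sqrt{2mD(Q)/n}.
\end{equation}

\begin{lemma}[Csisz\'ar \cite{Cs}]\label{lem:cs}
Let $L$ be the empirical measure of $p$ independent samples from a law $\mu$ on a finite set. If $\cC$ is a convex set with $\PP(L\in\cC)>0$, then some probability vector $\nu\in\cC$ satisfies $pD(\nu|\mu)\le-\log\PP(L\in\cC)$.
\end{lemma}

\begin{proof}
Take $\nu=\E[L\mid L\in\cC]$. The conditional law of the sample has all marginals equal to $\nu$ and relative entropy $-\log\PP(L\in\cC)$. Relative entropy with respect to a product measure is superadditive.
\end{proof}

In Sections \ref{sec:forms} and \ref{sec:round}, $C$ denotes constants that depend only on $m$.

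\subsection{Positive forms of independent empirical measures}\label{sec:forms}

Let $\Omega$ be finite. A \emph{positive form} is a polynomial $G(\rho_1,\dots,\rho_q)$ in the entries of $\rho_1,\dots,\rho_q\in\R^\Omega$ that has nonnegative coefficients, has total degree at most $m$, and is affine in each $\rho_j$. For $\lambda\ge1$,
\begin{equation}\label{eq:scale}
|\rho_j|\le\lambda\rho_j'\ \text{ for all }j\quad\Longrightarrow\quad|G(\rho)|\le\lambda^mG(\rho').
\end{equation}
If the factor $\lambda$ is needed for only one $j$, then $\lambda^m$ can be replaced by $\lambda$.

\begin{lemma}\label{lem:forms}
Let $\ell\ge1$, $0<\eps\le1/2$, and $\mu(x)\ge e^{-\ell}$ for all $x\in\Omega$. Let $L_1,\dots,L_q$ be independent empirical measures, each of $p$ samples from $\mu$. Let $\cC_1,\dots,\cC_q$ be convex sets of probability vectors, let $G$ be a positive form, and let $t>0$. Suppose that
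\[
\PP\bigl(L_j\in\cC_j\text{ for all }j,\ G(L_1,\dots,L_q)\ge t\bigr)\ge e^{-\phi},\qquad\phi\ge R_0:=(Cq\ell/\eps)^C,
\]
and put $s=\eps\phi/(pq\ell)$. Then there are $\nu_j\in\cC_j$ and $x_j\in\Omega$ such that
\[
p\sum_jD(\nu_j|\mu)\le\phi+R_0,\qquad G\bigl((\nu_j+\eps\mu+s\delta_{x_j})_{j\le q}\bigr)\ge(1-\eps)t .
\]
\end{lemma}

We replace the $L_j$ by deterministic measures one at a time. The masses $s\delta_{x_j}$ stand for piles of observations, whose total cost is about $\eps\phi$. At each step, either the piles already reach the target, or their failure to do so bounds $G$ well enough for Maurey's argument to apply.

\begin{proof}
We may assume $t=1$. Note that $|\Omega|\le e^\ell$. Set
\[
u=\frac{\eps}{6q},\quad\eta=\frac um,\quad r=\frac{9\phi}{\eta p},\quad
B=\Bigl(\frac{10q\ell}{\eta\eps}\Bigr)^m,\quad
k=\Bigl\lceil\frac{2qB^4}{u^2}\Bigl(2\ell+\log\frac{3B}u\Bigr)\Bigr\rceil,\quad
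M=e^{q\ell}(3e^\ell)^{qk}.
\]
Choose the constant in $R_0$ so that $q\log(M+1)<R_0$. In this proof, the cost of a probability vector $\nu$ is $pD(\nu|\mu)$, and the cost of a tuple is the sum of the costs.

\smallskip\noindent\emph{Step 1: a backward induction.}
For $x\in\Omega^q$ let $G^x(\rho)=G((\rho_j+\eps\mu+s\delta_{x_j})_j)$, which is again a positive form, and let $G^*=\max_xG^x$. Put $t_a=1-6u(q-a)$ for $0\le a\le q$. Define
\[
\Psi_a(\rho_1,\dots,\rho_a)=3\phi\wedge\inf\Bigl\{p\sum_{j>a}D(\nu_j|\mu):\ \nu_j\in\cC_j,\ G^*(\rho_1,\dots,\rho_a,\nu_{a+1},\dots,\nu_q)\ge t_a\Bigr\}.
\]
We will prove that, for $1\le a\le q$ and every tuple $\rho=(\rho_1,\dots,\rho_{a-1})$ of probability vectors,
\begin{equation}\label{eq:step}
\E\bigl[\one\{L_a\in\cC_a\}e^{-\Psi_a(\rho,L_a)}\bigr]\le(M+1)e^{-\Psi_{a-1}(\rho)}.
\end{equation}
On the event in the hypothesis, $\Psi_q(L_1,\dots,L_q)=0$. Iterating \eqref{eq:step} therefore gives $e^{-\phi}\le(M+1)^qe^{-\Psi_0}$. Thus $\Psi_0<\phi+R_0<3\phi$, which is the conclusion, since $t_0=1-\eps$.

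\smallskip\noindent\emph{Step 2: reduction to a covering.}
Fix $a$ and $\rho$. We will construct a family $\mathcal H$ of at most $M$ convex sets with the following property.
\begin{quote}
$(*)$ Let $\lambda$ and $\nu=(\nu_{a+1},\dots,\nu_q)$ be probability vectors such that $\nu$ has cost at most $3\phi$ and $G^*(\rho,\lambda,\nu)\ge t_a$. Then $\lambda$ lies in some $H\in\mathcal H$ such that $G^*(\rho,\nu_a,\nu)\ge t_{a-1}$ for every probability vector $\nu_a\in H$ of cost at most $3\phi$.
\end{quote}
This implies \eqref{eq:step}. Indeed, let $c_H=3\phi\wedge\inf\{pD(\nu_a|\mu):\nu_a\in H\cap\cC_a\}$. If $\nu$ in $(*)$ also satisfies $\nu_j\in\cC_j$ for all $j>a$, then its cost is at least $\Psi_{a-1}(\rho)-c_H$. Hence, for every $\lambda$,
\[
e^{-\Psi_a(\rho,\lambda)}\le e^{-3\phi}+e^{-\Psi_{a-1}(\rho)}\sum_{H\in\mathcal H}e^{c_H}\one\{\lambda\in H\}.
\]
Lemma \ref{lem:cs} gives $\PP(L_a\in H\cap\cC_a)\le e^{-c_H}$, and \eqref{eq:step} follows.

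\smallskip\noindent\emph{Step 3: the piles bound the form.}
If $G^*(\rho,0,\dots,0)\ge1$, then by monotonicity $(*)$ holds with $\mathcal H=\{\R^\Omega\}$. So assume $G^*(\rho,0,\dots,0)<1$. Fix $x\in\Omega^q$ and write $F=G^x(\rho,\cdot)$, a positive form in the arguments $a,\dots,q$.

If $\|\xi_j\|\le r$, there is a probability vector $\sigma_j$ such that
\[
\mu+|\xi_j|+\eps\mu+s\delta_{x_j}\le2\mu+(r+s)\sigma_j\le B^{1/m}(\eps\mu+s\sigma_j),
\]
because $r/s=9q\ell/(\eta\eps)$. Consider the value of $G$ with arguments $\rho_j+\eps\mu+s\delta_{x_j}$ for $j<a$ and $\eps\mu+s\sigma_j$ for $j\ge a$. Since $G$ is affine in each argument, this value is an average of numbers $G^{x'}(\rho,0,\dots,0)$, so it is less than $1$. By \eqref{eq:scale},
\[
F(\mu+|\xi_a|,\dots,\mu+|\xi_q|)\le B\qquad\text{whenever all }\|\xi_j\|\le r .
\]
Let $\mathcal Y$ be the set of tuples $y=(y_j)_{j>a}$ of real vectors with $\|y_j-\mu\|\le r$. For $y\in\mathcal Y$, the last display and positivity of the coefficients give
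\begin{align}
|F(\lambda,y)|&\le e^\ell B&&\text{for every probability vector }\lambda,\label{eq:b1}\\
|F(\mu+\zeta,y)|&\le B^2&&\text{if }\|\zeta\|\le Br,\label{eq:b2}\\
|F(v,y)-F(v',y)|&\le\eta&&\text{if }|v-v'|\le(\eta/B)\mu.\label{eq:b3}
\end{align}
For \eqref{eq:b1} we used $\lambda\le e^\ell\mu$, and for \eqref{eq:b2} we used $|\mu+\zeta|\le B(\mu+|\zeta|/B)$.

\smallskip\noindent\emph{Step 4: sparse approximation.}
For a probability vector $\pi$ and $0<\kappa\le1$, let $\pi^{[\kappa]}$ equal $\mu$ at the points where $|\pi-\mu|\le\kappa\mu$, and $\pi$ elsewhere. The inequality $z\log z-z+1\ge3(z-1)^2/(2z+4)$ shows that $z\log z-z+1\ge\kappa|z-1|/3$ when $|z-1|\ge\kappa$. Therefore
\begin{equation}\label{eq:flat}
\|\pi^{[\kappa]}-\mu\|\le3D(\pi|\mu)/\kappa,\qquad|\pi-\pi^{[\kappa]}|\le\kappa\min(\mu,\pi^{[\kappa]}).
\end{equation}

Let $\lambda,\nu$ be as in $(*)$, and choose $x$ so that $F(\lambda,\nu)\ge t_a$. Put $y_j=\nu_j^{[\eta]}$. Then $y\in\mathcal Y$ and $F(\lambda,y)\ge(1+\eta)^{-m}t_a\ge t_a-u$.

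Each $y_j$ is a convex combination of the vectors $\mu$ and $\mu\pm r\delta_z$, $z\in\Omega$. Let $\hat y_j$ be the average of $k$ independent draws from this combination, independently for different $j$. Then $\hat y\in\mathcal Y$, and $\E F(v,\hat y)=F(v,y)$ for every $v$. By \eqref{eq:b1} and $t_a\ge2u$,
\begin{equation}\label{eq:rev}
\PP\bigl(F(\lambda,\hat y)\ge t_a-2u\bigr)\ge\frac u{e^\ell B}.
\end{equation}
If $\|\zeta\|\le Br$, then by \eqref{eq:b2} changing one draw changes $F(\mu+\zeta,\hat y)$ by at most $2B^2/k$. There are at most $qk$ draws, so the bounded differences inequality \cite{Mc} gives
\[
\PP\bigl(F(\mu+\zeta,\hat y)>F(\mu+\zeta,y)+u\bigr)\le\exp\Bigl(-\frac{ku^2}{2qB^4}\Bigr)\le\frac u{3e^{2\ell}B}.
\]
Sum this over the at most $2e^\ell$ vectors $\zeta=\pm Br\delta_z$. The total is smaller than the right side of \eqref{eq:rev}. Since $F$ is affine in its first argument, some outcome $\hat y$ satisfies
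\begin{equation}\label{eq:good}
F(\lambda,\hat y)\ge t_a-2u,\qquad F(\mu+\zeta,\hat y)\le F(\mu+\zeta,y)+u\quad\text{for all }\|\zeta\|\le Br .
\end{equation}

\smallskip\noindent\emph{Step 5: the covering.}
Let $\mathcal H$ consist of the convex sets $H=\{v:G^x(\rho,v,\hat y)\ge t_a-2u\}$, where $x\in\Omega^q$ and each $\hat y_j$ is any average of $k$ vectors of the form $\mu$ or $\mu\pm r\delta_z$. There are at most $M$ such sets, and the one found in Step 4 contains $\lambda$. Let $\nu_a$ be a probability vector in that set, of cost at most $3\phi$, and put $v=\nu_a^{[\eta/B]}$. By \eqref{eq:flat}, $\|v-\mu\|\le Br$. Using \eqref{eq:b3}, \eqref{eq:good} and \eqref{eq:b3} again,
\[
F(\nu_a,y)\ge F(v,y)-\eta\ge F(v,\hat y)-u-\eta\ge F(\nu_a,\hat y)-u-2\eta\ge t_a-5u .
\]
Finally, $\nu_j\ge(1-\eta)y_j\ge0$ for $j>a$. Hence $F(\nu_a,\nu)\ge(1-\eta)^m(t_a-5u)\ge t_a-6u=t_{a-1}$. This proves $(*)$.
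\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:round}

We prove a stronger statement, which also keeps track of a coarse histogram of the sample. Let $L$ be the empirical measure of $X_1,\dots,X_n$. For a partition $\cP$ and a measure $\rho$, let $\rho^\cP$ be the vector of masses of the classes. Call a point $x$ \emph{rare} if $\mu(x)<e^{-\ell}$, and \emph{common} otherwise.

\begin{proposition}\label{prop:round}
Let $\mu$ be supported on at most $N$ points, and let $\cP$ be a partition with $N_0$ classes. Let $0<\eps\le\delta\le1/2$ and $\delta\ell\ge\log(nN)$. Let $g$ be a symmetric kernel of order $m$ such that either
\begin{enumerate}
\item[(a)] $g\ge0$, or
\item[(b)] $m\le2$, and $g$ vanishes when all its arguments are common.
\end{enumerate}
Suppose that $E=\{U_n(g)\ge t,\ L^\cP=\tau\}$ has probability at least $e^{-\phi}$, where $t\in\R$. Put $R=(CN_0\ell/\eps)^C$ and $\psi=(\phi+R)/n$. Then some $\ell$-strategy $Q$ satisfies
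\[
(1-\delta)D(Q)\le\phi+R,\qquad\E_QU_n(g)\ge t-\eps|t|,\qquad\|\E_QL^\cP-\tau\|\le\eps(\sqrt\psi+\psi).
\]
\end{proposition}

Theorem \ref{thm:upper} is the case $g=h$, $N_0=1$, $\delta=\eps$ and $\phi=-\log\PP(U_n\ge t)$, because $1/\eps\le2\ell$ there.

\begin{proof}
After dividing $\eps$ by a constant, we may assume $\eps\le\delta/2$ and prove the last two bounds with $C\eps$ in place of $\eps$.

\smallskip\noindent\emph{Step 1: rare observations become jumps.}
A \emph{pattern} $\omega$ specifies which observations are rare and gives their values $x_1,\dots,x_k$. Its probability is at most $e^{-c(\omega)}$, where $c(\omega)=\sum_a\log(1/\mu(x_a))$. Moreover,
\[
\sum_\omega e^{-\delta c(\omega)}\le(1+Ne^{-\delta\ell})^n\le e .
\]
Since $e^{-\phi}\le\sum_\omega e^{-c(\omega)}\PP(E\mid\omega)$, some pattern satisfies
\begin{equation}\label{eq:pattern}
(1-\delta)c(\omega)+\phi_1\le\phi+1,\qquad\phi_1:=-\log\PP(E\mid\omega).
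\end{equation}
Condition on this pattern. The other $n'=n-k$ observations are independent with law $\mu'$, which is $\mu$ conditioned on the common points. Let $L'$ be their empirical measure. The common points have total mass at least $1-Ne^{-\ell}\ge1-n^{-2}$. So for any probability vector $\nu$ on them, $Q_\nu=\delta_{x_1}\otimes\dots\otimes\delta_{x_k}\otimes\nu^{\otimes n'}$ is an $\ell$-strategy with
\begin{equation}\label{eq:cost}
D(Q_\nu)\le c(\omega)+n'D(\nu|\mu')+1 .
\end{equation}
Also $D(\nu|\mu')\le\ell$ for every such $\nu$.

Put $q=\lceil m^2/\eps\rceil$ and $\phi_2=\phi_1+R_1$. Here $R_1=(CN_0\ell/\eps)^C$ is chosen to exceed $q^2\ell$, the number $R_0$ of Lemma \ref{lem:forms}, and $\log((2m)^m/\eps)+qN_0\log(n+1)$.

\smallskip\noindent\emph{Step 2: easy cases.}
If $n'\ell\le\phi_2$, let $Q$ be the point mass at any outcome in $E$ with pattern $\omega$. This strategy has $n$ jumps and cost at most $c(\omega)+\phi_2$, so we are done by \eqref{eq:pattern}. From now on $n'\ell>\phi_2$, and in particular $n'>q^2$.

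In case (b), both $U_n(g)$ and $L^\cP$ are affine functions of $L'$. Thus $E=\{L'\in\cC\}$ for a convex set $\cC$, and $Q_\nu$ works with $\nu$ from Lemma \ref{lem:cs}. The same argument applies in case (a) when $t\le0$, since the constraint on $U_n(g)$ is then void.

\smallskip\noindent\emph{Step 3: blocks.}
It remains to treat $g\ge0$ and $t>0$. Given the pattern, $U_n(g)$ is a U-statistic of the $n'$ common observations, with a nonnegative symmetric kernel $g'$ of order $m$. Indeed, a U-statistic of lower order can be written as one of order $m$ by symmetrizing. We have $\E_{Q_\nu}U_n(g)=\int g'\,d\nu^{\otimes m}$.

Take $q$ disjoint blocks of $p=\lfloor n'/q\rfloor$ common observations, with empirical measures $L_1,\dots,L_q$. Note that $pq\ge n'/2$. Define the positive form
\[
G(\rho_1,\dots,\rho_q)=\binom qm^{-1}\sum_{j_1<\dots<j_m}\int g'\,d\rho_{j_1}\cdots d\rho_{j_m},
\]
and let $Z=G(L_1,\dots,L_q)$. By exchangeability $\E[Z\mid L']=U_n(g)$, and by nonnegativity $Z\le(2m)^mU_n(g)$. Hence $Z\ge(1-\eps)U_n(g)$ with conditional probability at least $\eps(2m)^{-m}$ given $L'$. The event $E$ is determined by $L'$, and $(L_j^\cP)_{j\le q}$ takes at most $(n+1)^{qN_0}$ values. So there are $\tau_1,\dots,\tau_q$ with
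\begin{equation}\label{eq:blocks}
\PP\bigl(E,\ Z\ge(1-\eps)t,\ L_j^\cP=\tau_j\text{ for all }j\ \big|\ \omega\bigr)\ge e^{-\phi_2}.
\end{equation}
Apply Lemma \ref{lem:forms} to $\mu'$, $\phi_2$ and $\cC_j=\{\nu:\nu^\cP=\tau_j\}$. Let $\bar\nu$ be the average of the resulting $\nu_j$, and $\sigma$ the average of the resulting point masses. Set
\[
\nu=\frac{\bar\nu+\eps\mu'+s\sigma}{1+\eps+s},\qquad s=\frac{\eps\phi_2}{pq\ell}\le\frac{2\eps\phi_2}{n'\ell}\le2\eps .
\]

\smallskip\noindent\emph{Step 4: $Q_\nu$ has the three properties.}
By convexity,
\[
n'D(\nu|\mu')\le pqD(\bar\nu|\mu')+q\ell+n's\ell\le(1+2\eps)\phi_2+R_0+q\ell .
\]
Since $(1-\delta)(1+2\eps)\le1$, the cost bound follows from \eqref{eq:pattern} and \eqref{eq:cost}.

Next, expand $\nu^{\otimes m}$ as a sum over blocks and discard the terms with a repeated block, which are nonnegative. This gives
\[
\int g'\,d\nu^{\otimes m}\ge(1+3\eps)^{-m}(1-m^2/q)(1-\eps)^2t\ge(1-C\eps)t .
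\]

Finally, the event in \eqref{eq:blocks} is nonempty, $\bar\nu^\cP$ is the average of the $\tau_j$, and fewer than $q$ common observations lie outside the blocks. Since $\bar\nu-\nu=\eps(\nu-\mu')+s(\nu-\sigma)$, we obtain
\[
n\|\E_{Q_\nu}L^\cP-\tau\|\le2q+n'\|\bar\nu-\nu\|\le2q+\eps\sqrt{2n\cdot n'D(\nu|\mu')}+4\eps\phi_2\le C\eps n(\sqrt\psi+\psi).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:ldp}}\label{sec:ldp}

Constants may now depend on $h$ and $\mu$. Write $t=t_n$, and note that $nt^2\to\infty$ and $b_n=O(n)$. If $h$ is bounded below, we add a constant to make it nonnegative. By Assumption \ref{as:holder}, $h$ has polynomial growth, so all its moments are finite.

\smallskip\noindent\emph{Two partitions.}
Let $\Delta_0\subset\Delta$ be the half-open cubes centered at the origin with half-sides $\lceil\log^{3/\alpha}n\rceil$ and $\lceil n^{3/\alpha}\rceil$. For large $n$ we have $\mu(\Delta_0^c)<e^{-\ell}$ and $\mu(\Delta^c)\le e^{-n^2}$.

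The fine partition consists of $\Delta^c$ and of equal dyadic cubes filling $\Delta$, so small that $h$ oscillates by at most $1/n$ on each product of $m$ of them. It has $N\le n^C$ cells. The coarse partition $\cP$ consists of $\Delta_0^c$ and of equal dyadic cubes filling $\Delta_0$, on whose products $h$ oscillates by at most $1/\log n$. It has $N_0\le\log^Cn$ classes, and we take the fine partition to refine it.

Regard the fine cells of positive mass as the points of a finite space. Let $\bar h$ be the conditional expectation of $h$ given the fine cells of its arguments. A strategy on the finite space defines a strategy $Q$ on $\R^d$ with the same cost and with $\E_QU_n(h)=\E_QU_n(\bar h)$. Write
\[
\bar h=f+w+g,\qquad g=\bar h\,(1-\one_{\Delta_0^m}),
\]
where $f$ is the conditional expectation of $\bar h\one_{\Delta_0^m}$ given the coarse classes. Then
\[
|f|\le\Gamma:=\log^Cn,\qquad|w|\le1/\log n,\qquad\E w=0,\qquad|\E g|\le1/n,
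\]
the last by the Cauchy--Schwarz inequality. Every fine cell outside $\Delta_0$ is rare, so $g$ satisfies (a) or (b) of Proposition \ref{prop:round}.

For a probability vector $\tau$ on $\cP$, put $f(\tau)=\int f\,d\tau^{\otimes m}$. This function is $m\Gamma$-Lipschitz. Counting tuples with a repeated index shows that, for every product measure $Q$, including point masses,
\begin{equation}\label{eq:uv}
\E_QU_n(f)=f(\E_QL^\cP)+O(\Gamma/n),
\end{equation}
and $\Gamma/n=o(t)$. We will use Proposition \ref{prop:round} with $\delta=\log(nN)/\ell=O(1/\log n)$ and with precision $\eps_n=1/(\Gamma\log n)$. Its error $R$ is then at most a power of $\log n$. Choose $C_0\ge4$ so that $R+N_0\log(n+1)\le\log^{C_0}n$ for large $n$.

\smallskip\noindent\emph{Proof of \eqref{eq:imp1}.}
Suppose that $\PP(U_n\ge\theta+t)\ge e^{-b_n}$. We have $|U_n(h)-U_n(\bar h)|\le1/n$ outside an event of probability $ne^{-n^2}$. By Hoeffding's inequality for U-statistics \cite{Ho},
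\[
\PP\bigl(U_n(w)>t/\sqrt{\log n}\bigr)\le\exp\bigl(-\tfrac12\lfloor n/m\rfloor t^2\log n\bigr).
\]
Both probabilities are $o(e^{-b_n})$. The vector $L^\cP$ takes at most $(n+1)^{N_0}$ values. So by \eqref{eq:uv} there are $\tau$ and $t'=\theta+t-f(\tau)-o(t)$ such that
\[
\PP(U_n(g)\ge t',\ L^\cP=\tau)\ge e^{-\phi},\qquad\phi=(1+o(1))b_n .
\]
Lemma \ref{lem:cs} and Pinsker's inequality give $\|\tau-\mu^\cP\|\le\sqrt{2\phi/n}=O(t)$. As $f(\mu^\cP)=\theta-\E g$, it follows that $|t'|=O(\Gamma t)$.

Proposition \ref{prop:round} now provides a strategy $Q$ of cost at most $(1+o(1))b_n$ with
\[
\E_QU_n(g)\ge t'-o(t),\qquad\|\E_QL^\cP-\tau\|=O(\eps_nt).
\]
By \eqref{eq:uv}, $\E_QU_n(f)=f(\tau)+o(t)$. By \eqref{eq:pinsker}, $\E_QU_n(w)=o(t)$. Adding the three terms gives $\E_QU_n(h)\ge\theta+t-o(t)$, which proves \eqref{eq:imp1}.

\smallskip\noindent\emph{Proof of \eqref{eq:imp2}.}
Let $Q$ be a strategy with $D(Q)\le b_n+1$ and $\E_QU_n\ge\theta+(1+\eps)t$. Under $Q$, each $X_e$ has density at most $e^{D(Q)+m\ell}=e^{O(n)}$ with respect to $\mu^{\otimes m}$. We have $|h|\le n^C$ on $\Delta^m$, and the integral of $h^2$ outside $\Delta^m$ is $O(e^{-n^2/2})$. Hence $\E_QU_n^2\le n^C$. By the Cauchy--Schwarz inequality,
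\[
\eps t\le\E_Q(U_n-\theta-t)_+\le n^C\,Q(U_n\ge\theta+t)^{1/2},
\]
so $Q(U_n\ge\theta+t)\ge n^{-C}$. Lemma \ref{lem:change} with $\eta=\log^{-3}n$ gives $\Lambda_n(t)\le(1+o(1))b_n+O(\log^4n)$, which proves \eqref{eq:imp2}.

To obtain \eqref{eq:ldp}, apply the two implications to constant multiples of $t_n$ and $b_n$, let $\eps\to0$, and use the continuity of $I$.\qed

\subsection{Proofs of Propositions \ref{prop:ex} and \ref{prop:counter}}\label{sec:ex}

Call a jump \emph{costly} if its cost $D_a=-\log\mu(A_a)$ exceeds $\ell=\log^2n$. Let $V\ge0$ be a function of one observation, with $\PP(V>u)=\exp(-u^\alpha)$, and fix $r>0$. We use two facts.
\begin{enumerate}
\item[(i)] Under a costly jump, the mean of $V^r$ is at most $\E[V^r\mid V^\alpha>D_a]=(1+o(1))D_a^{r/\alpha}$.
\item[(ii)] Every other factor of a strategy has density at most $e^\ell$. Under it, the mean of $V^r\one\{V>\log^{3/\alpha}n\}$ is $o(1)$.
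\end{enumerate}
For Proposition \ref{prop:ex} it is enough, by \eqref{eq:ldp}, to find the asymptotics of $\Phi_n(t)$.

\begin{proof}[Proof of Proposition \ref{prop:ex}, part 1]
Let $D(Q)=O(n^\alpha)$ and $v_i=\E_QX_i$, so that $\E_QU_n=\sum_{i\ne j}v_iv_j/(n(n-1))$. By (ii) and Pinsker's inequality, the factors other than costly jumps contribute $o(n)$ to $\sum|v_i|$. By (i), the costly jumps contribute $O(D(Q)^{1/\alpha})=O(n)$. Summing over costly jumps, we get
\[
\E_QU_n\le n^{-2}\sum_{a\ne b}(D_aD_b)^{1/\alpha}+o(1).
\]
Hence $\Phi_n(t)\ge(\kappa_\alpha-o(1))n^\alpha t^{\alpha/2}$. The strategies with $A_a=(n\sqrt t\,z_a,\infty)$ and $\nu=\mu$ give the reverse bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}, part 2]
Let $D(Q)=O((n^2\log n)^{1/3})$. Write $D(Q)=z+w$, where $z$ is the total cost of the costly jumps. There are at most $z/\ell$ of them. Fix $0<\delta<1/3$ and put $\lambda=(\frac13-\delta)\log n$. For any law $\pi$ and any $x>0$, the entropy inequality gives
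\[
\lambda\int e^{-xy}\,\pi(dy)\le D(\pi|\mu)+\log\int\exp(\lambda e^{-xy})\,\mu(dy)\le D(\pi|\mu)+e^\lambda/x .
\]
Therefore $\sum_j\E_Qe^{-xX_j}\le z/\ell+(w+ne^\lambda/x)/\lambda$.

In $U_n=\binom n2^{-1}\sum_{i\ne j}X_i^2e^{-X_iX_j}$, the part with $X_i\le\log^3n$ has mean at most $\theta+o(1)$ by \eqref{eq:pinsker}. In the rest, by (ii), only the costly jumps $i$ matter. Using (i) and independence,
\[
\E_QU_n-\theta\le\frac{2+o(1)}{n^2}\Bigl(\frac{z^3}\ell+\frac{z^2w}\lambda+\frac{nze^\lambda}\lambda\Bigr)+o(1)
=\frac{2z^2w}{n^2\lambda}+o(1)\le\frac{8D(Q)^3}{27n^2\lambda}+o(1).
\]
Letting $\delta\to0$ gives $\Phi_n(t)^3\ge(\frac98-o(1))tn^2\log n$.

Conversely, take $t'>t$ and put $b=(\frac98t'n^2\log n)^{1/3}$, $z=2b/3$ and $k=b/\log n$. Use one jump into $[z,z+1]$ and the tilt $\nu=(1-k/n)\mu+(k/n)\mu(\cdot\,|J)$, where $J=[0,1/(z\log n)]$. The density of $\nu$ is $n^{1/3+o(1)}$ on $J$ and less than $1$ elsewhere, and $n\nu(J)\sim k$. So the cost is at most $z+(\frac13+o(1))k\log n\sim b$. The mean is at least $\theta+2z^2k/n^2-o(1)=\theta+t'-o(1)$. Let $t'\downarrow t$.
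\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Here $\theta=0$ and
\[
2\binom n3U_n=\sum_iW_i\Bigl(n-1-\Bigl(\sum_{j\ne i}Y_j\Bigr)^2\Bigr).
\]
For large $n$, the conditions $W_1\ge n^2$ and $|\sum_jY_j|\le1$ imply $U_n\ge1$. Thus $\Lambda_n(1)\le n^{2\alpha}+\log(n+1)$.

Now let $Q$ be a strategy of cost $O(n^{2\alpha})$. By (i) and (ii), $\sum_i\E_QW_i=O(n^2)$. By Pinsker's inequality, $v_j=\E_QY_j$ satisfies $\sum_jv_j^2\le2D(Q)$. By independence,
\[
2\binom n3\E_QU_n=\sum_i\E_QW_i\Bigl(\sum_{j\ne i}v_j^2-\Bigl(\sum_{j\ne i}v_j\Bigr)^2\Bigr)\le O(n^{2+2\alpha})=o(n^3).
\]
So for large $n$ no such strategy has mean at least $t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:jumps}}\label{sec:jumps}

We use two known facts about a multilinear polynomial $P$ of degree at most $m$ in independent centered variables of unit variance. The influence of a variable is the sum of the squared coefficients of the monomials that contain it.
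\begin{enumerate}
\item[(P1)] For uniform signs or Gaussian variables, $\E P^4\le9^m(\E P^2)^2$; see \cite[Chapter 9]{OD}. By the Paley--Zygmund inequality, $|P|\ge\frac12(\E P^2)^{1/2}$ with probability at least $\delta:=9^{-m}/2$.
\item[(P2)] Fix a finitely supported law for the variables and a bound on $\E P^2$. As the largest influence tends to zero, the L\'evy distance between the law of $P$ and the law of the same polynomial in Gaussian variables tends to zero, uniformly in $P$ and in the number of variables \cite[Theorem 3.19]{MOO}.
\end{enumerate}

We may assume $\theta=0$. For a set $J$ of indices put $W(J)=\binom nm^{-1}\sum_{e\subset J}h(X_e)$. For disjoint $A,S\subset[n]$ put
\[
d_A^S=\binom nm^{-1}\sum_{e:\,A\subset e\subset[n]\setminus S}h(X_e),\qquad\|d^S\|_2^2=\sum_A(d_A^S)^2 .
\]
The U-statistic left after deleting a set $S$ of bounded size is $(1+o(1))d_\emptyset^S$. For $J\subset[n]$ and $q\ge2$,
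\begin{equation}\label{eq:fourier}
q^mW(J\setminus S)=\sum_Ad_A^S\prod_{i\in A}\bigl(q\one_J(i)-1\bigr).
\end{equation}

\smallskip\noindent\emph{Step 1: the coefficients are bounded.}
Add $m+1$ disjoint blocks $B_0,\dots,B_m$ of $\lambda n$ new observations each, where $\lambda$ is a large integer. Every $m$-set misses a block, so for $J\subset[n]$,
\[
\sum_{I\subset\{0,\dots,m\}}(-1)^{|I|}\,W\Bigl(J\cup\bigcup_{a\in I}B_a\Bigr)=0 .
\]
Each term with $I\ne\emptyset$ is a U-statistic of between $\lambda n$ and $(m+2)\lambda n$ observations, multiplied by a factor $O(\lambda^m)$. By hypothesis, that U-statistic exceeds $1$ in modulus with probability at most $\exp(-c\lambda^\gamma b_n)$ for large $n$, where $c$ does not depend on $\lambda$. Hence there is $T$ such that $\PP(|W(J)|>T)\le e^{-2Mb_n}$ for large $n$ and all $J\subset[n]$.

Take $q=2$ and a uniformly random $J$ in \eqref{eq:fourier}, and apply (P1) given the sample. With $T_1=2^{m+1}T$, we get for every $S$
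\begin{equation}\label{eq:l2}
\PP(\|d^S\|_2>T_1)\le\delta^{-1}e^{-2Mb_n}.
\end{equation}

\smallskip\noindent\emph{Step 2: deleting the influential observations.}
This step is deterministic. Put
\[
v_r(S)=\max_{i\notin S}\Bigl(\sum_{A\ni i,\ |A|\ge r}(d_A^S)^2\Bigr)^{1/2}.
\]
We claim that for $1\le r\le m+1$ and $\tau>0$ there is $K_r(\tau)$, independent of $n$, with the following property: if $\|d^S\|_2\le T_1$ whenever $|S|\le K_r(\tau)$, then one such $S$ has $v_r(S)\le\tau$.

For $r=m+1$ take $S=\emptyset$. To pass from $r+1$ to $r$, let $k=\lceil4mT_1^2/\tau^2\rceil$ and $\tau'=2^{-k-1}\tau$, and put $K_r(\tau)=K_{r+1}(\tau')+k$. Choose $S$ with $|S|\le K_{r+1}(\tau')$ and $v_{r+1}(S)\le\tau'$. The set $S'$ of indices $i\notin S$ with $\sum_{A\ni i}(d_A^S)^2>\tau^2/4$ has at most $k$ elements. By inclusion and exclusion,
\[
d_A^{S\cup S'}=\sum_{B\subset S'}(-1)^{|B|}d_{A\cup B}^S .
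\]
If $|A|\ge r$ and $B\ne\emptyset$, then $|A\cup B|\ge r+1$. The triangle inequality gives $v_r(S\cup S')\le\tau/2+2^k\tau'=\tau$, which proves the claim.

\smallskip\noindent\emph{Step 3: a deviation without influential observations is too costly.}
Fix an integer $q\ge2$. For a set $S$ of bounded size, consider the event
\[
E_S=\{\|d^S\|_2\le T_1,\ v_1(S)\le\tau,\ |d_\emptyset^S|>\eps/2\}.
\]
Assign the indices independently and uniformly to classes $J_1,\dots,J_q$. Given a sample in $E_S$, the expression \eqref{eq:fourier} with $J=J_a$ is a polynomial in the standardized indicators of $J_a$. Its $L^2$ norm lies between $\eps/2$ and $q^{m/2}T_1$, and its influences are at most $q^m\tau^2$. Choose $\tau=\tau(m,q,T_1,\eps)$ small. By (P1) and (P2), $q^m|W(J_a\setminus S)|>\eps/5$ with probability at least $\delta/2$.

It follows that, with probability at least $\delta/4$, this happens for at least $\delta q/4$ classes. With probability tending to one, all classes have size within $n^{2/3}$ of $n/q$. Hence, given a sample in $E_S$, with probability at least $\delta/5$ the classes have such sizes and at least $\delta q/4$ of the U-statistics built on the sets $J_a\setminus S$ exceed $\eps/6$ in modulus.

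For a fixed assignment these $q$ statistics are independent. When the classes have the sizes above, each statistic exceeds $\eps/6$ in modulus with probability at most $\exp(-cq^{-\gamma}b_n)$ for large $n$, where $c>0$ does not depend on $q$. Therefore
\begin{equation}\label{eq:diffuse}
\PP(E_S)\le5\delta^{-1}2^q\exp\bigl(-c\delta q^{1-\gamma}b_n/4\bigr).
\end{equation}

Since $\gamma<1$, we can choose $q$ with $c\delta q^{1-\gamma}/4\ge2M$. This fixes $\tau$, and we put $K=K_1(\tau)$. There are at most $(n+1)^K=e^{o(b_n)}$ sets with $|S|\le K$. So with probability at least $1-e^{-Mb_n}$, none of the events in \eqref{eq:l2} and \eqref{eq:diffuse} occurs for any of them. The set given by Step 2 then has $|d_\emptyset^S|\le\eps/2$.\qed

\subsection{Proof of Corollary \ref{cor:iff}}\label{sec:iff}

Assume $\theta=0$, and put $u=nt/m$ and $Y_i=\max(h_1(X_i),0)$. The function $y\mapsto\exp(c'y^\beta)$ is convex for large $y$, so Jensen's inequality gives
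\begin{equation}\label{eq:mom}
\E\exp(c'Y_1^\beta)<\infty\qquad\text{for all }c'<c .
\end{equation}
The tail bound of \cite[Section 2.1]{Ba}, applied to $h$ and $-h$, shows that $\PP(|U_n|>\eps)\le\exp(-c_\eps n^\beta)$ for some $c_\eps>0$ and all large $n$. So Theorem \ref{thm:jumps} applies with $b_n=n^\beta$.

Fix $\eps,M>0$. For suitable $K$ and $T$, the following hold outside an event of probability $e^{-Mn^\beta}$.
\begin{enumerate}
\item For some $S$ with $|S|\le K$, the terms of $U_n$ that avoid $S$ contribute at most $\eps$.
\item $|h(X_e)|\le Tn$ for all $e$.
\item For each $i$, the terms that contain $i$ contribute at most $(m/n)h_1(X_i)+\eps/K$.
\end{enumerate}
For the third statement, truncate $h$ at $\pm Tn$ and condition on $X_i$. The contribution is then a U-statistic of order $m-1$ whose kernel is bounded by $mT$, so it concentrates at speed $n$ by Hoeffding's inequality. By Markov's inequality, the truncation shifts its mean by more than $\eps/(2K)$ with probability $O(\E[|h|;|h|>Tn])$, which is small enough when $T$ is large.

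Terms with two or more indices in $S$ contribute $O(1/n)$. Given $0<\delta<1/2$, take $\eps=\delta t/6$. We obtain
\begin{equation}\label{eq:ksum}
\PP(U_n\ge t)\le n^K\,\PP\bigl(Y_1+\dots+Y_K\ge(1-\delta/2)u\bigr)+e^{-Mn^\beta}.
\end{equation}
Since $\sum Y_a^\beta\ge(\sum Y_a)^\beta$, \eqref{eq:mom} and \eqref{eq:ksum} show that $\Lambda_n(t)\ge(c-o(1))u^\beta$ in all cases.

Suppose that $-\log\PP(h_1>v)\sim cv^\beta$. Let $Q$ be the law of the sample conditioned on $h_1(X_1)>(1+\delta)u$. Then $\E_QU_n\ge(1+\delta)t$. The density of $Q$ is at most $e^{O(n^\beta)}$, so the tail assumption on $|h|$ gives $\E_QU_n^2\le n^C$. As in the proof of \eqref{eq:imp2}, $Q(U_n\ge t)\ge n^{-C}$. Hence $\Lambda_n(t)\le(c+o(1))(1+\delta)^\beta u^\beta$, and \eqref{eq:one} follows as $\delta\to0$.

Conversely, suppose that \eqref{eq:one} holds, and take $M>c(t/m)^\beta$. If $\sum_{a\le K}Y_a\ge(1-\delta/2)u$ and $\max_aY_a\le(1-\delta)u$, then by concavity
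\[
\sum_{a\le K}Y_a^\beta\ge\bigl((1-\delta)^\beta+(\delta/2)^\beta\bigr)u^\beta .
\]
For small $\delta$ the factor in front of $u^\beta$ exceeds $1$. By \eqref{eq:mom}, this event contributes $o(\PP(U_n\ge t))$ to \eqref{eq:ksum}. Therefore $\PP(Y_1>(1-\delta)u)\ge\exp(-(c+o(1))u^\beta)$. By monotonicity of the tail, and letting $\delta\to0$, we get $\limsup_{v\to\infty}-v^{-\beta}\log\PP(h_1>v)\le c$. The opposite bound is \eqref{eq:mom}.\qed

\end{document}
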